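# Low-Rank Modifications of Riccati Factorizations with Semidefinite Weights: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active-set solvers for Model Predictive Control (MPC) can save computations by modifying a Riccati factorization between iterations. This relies on a theorem of Nielsen and Axehill. If the weights are positive semidefinite, and an update or downdate of rank at most $k$ leaves one cost-to-go matrix positive semidefinite, then all earlier cost-to-go matrices change with the same sign and with rank at most $k$. The original proof uses the quotient formula for generalized Schur complements. In this paper the theorem is proved in a few lines by inserting the optimal input of each of the two problems into the other. No matrix is assumed to be invertible, and no formula for the modification is needed. Under the same semidefiniteness assumptions, the known recursions for the factors of the modification are recovered by completing squares, and the inertia of the modification is bounded when input bounds are both added to and removed from the working set.

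## 1 Introduction

In Model Predictive Control (MPC), a constrained optimal control problem is solved at every sample. The search directions of the solver are given by linear-quadratic problems without inequality constraints, and these can be solved by a Riccati recursion [1]. In an active-set (AS) method consecutive problems differ only slightly, which makes it attractive to modify the Riccati factorization from the previous iteration.

Such a modification was derived in [2] for non-singular input weights. Nielsen and Axehill [3] extended it to positive semidefinite weights, and their Theorem 1 states that a low-rank update or downdate keeps its sign and its rank bound throughout the recursion. The proof forms a bordered block matrix, shows that it is semidefinite using [4], and evaluates its generalized Schur complement in two ways using the quotient formula in [5]. A later derivation in [6] uses hyperbolic Householder transformations. It allows modifications of mixed sign, but requires positive definite matrices.

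Closely related results are found in the literature on Riccati equations. The low rank of Riccati increments is the basis of the Chandrasekhar recursions [7]. Exact identities for the difference of two Riccati steps are given in [8, Lemma 2.2] for non-singular input weights, and in [9, Lemmas 4.2 and 4.3] for the singular case. Together with monotonicity of the Riccati step, the latter identities give another proof of the theorem. They are established in [9] by calculations with pseudo-inverses and null spaces.

The contribution of this paper is a proof of [3, Theorem 1], under its original assumptions, that needs neither the quotient formula nor a difference identity. Inserting the optimal input of one problem into another is the textbook way to prove monotonicity, see for example [10], and the resulting inequality is not claimed to be new. The observation made here is that this inequality, used once in each direction, gives both the sign and the rank bound, so that nothing else is required. Singular matrices need no separate treatment.

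Throughout, $\mathbb S^n_+$ is the set of symmetric positive semidefinite $n\times n$ matrices, $\mathbb Z_{i,j}=\{i,\dots,j\}$, $\mathcal R(X)$ is the range of $X$, and $X^\dagger$ is its Moore-Penrose pseudo-inverse. A tilde marks a quantity in the modified problem.

The factorization is defined in Section 2, and its minimizing property is recalled in Section 3. Section 4.1 contains the proof of the theorem. Section 4.2 recovers the explicit recursions of [3], Section 5 treats mixed changes of the working set, and Section 6 concludes the paper.

## 2 Problem Formulation

Consider a system with state $x_t\in\mathbb R^{n_x}$, input $u_t\in\mathbb R^{n_u}$ and system matrices $A_t$, $B_t$. The pair $(x_t,u_t)$ has the weight $Q_t\in\mathbb S_+^{n_x+n_u}$, and the terminal state has the weight $Q_{x,N}\in\mathbb S^{n_x}_+$.

In an AS iteration, the working set fixes some components of $u_t$ at their bounds. The free components are denoted $w_t$, and the corresponding columns of $B_t$ form $B_{w,t}$. Linear and constant terms do not enter the factorization, so they are dropped and the fixed components are set to zero. The dynamics are then $x_{t+1}=A_tx_t+B_{w,t}w_t$, and the stage cost is

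$$
\ell_t(x,w)\triangleq\begin{bmatrix}x\\ w\end{bmatrix}^T\begin{bmatrix}Q_{x,t}&Q_{xw,t}\\ Q_{xw,t}^T&Q_{w,t}\end{bmatrix}\begin{bmatrix}x\\ w\end{bmatrix}\ge 0,
\tag{1}
$$

where the weight is a principal submatrix of $Q_t$.

The Riccati factorization [3, Algorithm 1] starts from $P_N=Q_{x,N}$. For $t=N-1,\dots,0$ it forms

$$
\begin{bmatrix}F_{t+1}&H_{t+1}\\ H_{t+1}^T&G_{t+1}\end{bmatrix}\triangleq
\begin{bmatrix}Q_{x,t}&Q_{xw,t}\\ Q_{xw,t}^T&Q_{w,t}\end{bmatrix}
+\begin{bmatrix}A_t^T\\ B_{w,t}^T\end{bmatrix}P_{t+1}\begin{bmatrix}A_t&B_{w,t}\end{bmatrix},
\tag{2}
$$

and computes $K_{t+1}$ and $P_t$ from

$$
G_{t+1}K_{t+1}=-H_{t+1}^T,\qquad P_t=F_{t+1}-K_{t+1}^TG_{t+1}K_{t+1}.
\tag{3}
$$

The matrix $G_{t+1}$ may be singular, in which case any solution $K_{t+1}$ can be chosen.

## 3 Optimization Preliminaries

Recall that if $X\succeq0$ and $x^TXx=0$, then $Xx=0$. The following lemma is standard, cf. [4], and its proof is included for completeness.

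**Lemma 1 (Completion of squares).** *Let*

$$
M=\begin{bmatrix}F&H\\ H^T&G\end{bmatrix}\succeq0 .
$$

*Then $G\succeq0$ and $\mathcal R(H^T)\subseteq\mathcal R(G)$. For every solution $K$ of $GK=-H^T$, the matrix $P=F-K^TGK$ is positive semidefinite, equals $F-HG^\dagger H^T$, and satisfies*

$$
x^TPx=\min_w\begin{bmatrix}x\\ w\end{bmatrix}^TM\begin{bmatrix}x\\ w\end{bmatrix},
$$

*where the minimum is attained at $w=Kx$.*

*Proof.* As a principal submatrix of $M$, $G\succeq0$. If $Gw=0$, the quadratic form of $M$ vanishes at $(0,w)$. This vector is then in the null space of $M$, so $Hw=0$. Taking orthogonal complements in $\ker G\subseteq\ker H$ gives the range inclusion. Substituting $H^T=-GK$ gives

$$
\begin{bmatrix}x\\ w\end{bmatrix}^TM\begin{bmatrix}x\\ w\end{bmatrix}=x^TPx+(w-Kx)^TG(w-Kx),
$$

which shows the minimizing property and that $P\succeq0$. Finally, $K^TGK=K^TGG^\dagger GK=HG^\dagger H^T$. ∎

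If $P_{t+1}\succeq0$, Lemma 1 applies to the matrix in (2). Hence (3) is solvable, $P_t\succeq0$, and

$$
x^TP_tx=\min_w\left\{\ell_t(x,w)+y^TP_{t+1}y \;:\; y=A_tx+B_{w,t}w\right\},
\tag{4}
$$

with the minimum attained at $w=K_{t+1}x$.

## 4 Low-Rank Modifications

### 4.1 Propagation of a modification

Let $P_{t_m}\succeq0$ be replaced by $\tilde P_{t_m}\succeq0$, and let $\tilde P_t$ and $\tilde K_{t+1}$ for $t<t_m$ be computed from (2)–(3) with unchanged problem data. By Section 3, both sequences are positive semidefinite and satisfy (4). Define

$$
\Delta_t\triangleq\tilde P_t-P_t,\qquad L_t\triangleq A_t+B_{w,t}K_{t+1},\qquad \tilde L_t\triangleq A_t+B_{w,t}\tilde K_{t+1}.
$$

For any $x$, the input $w=K_{t+1}x$ leads to the state $y=L_tx$. It is optimal in the original problem and feasible in the modified one, so (4) gives

$$
x^TP_tx=\ell_t(x,w)+y^TP_{t+1}y,\qquad x^T\tilde P_tx\le\ell_t(x,w)+y^T\tilde P_{t+1}y .
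$$

Subtracting gives $\Delta_t\preceq L_t^T\Delta_{t+1}L_t$. Interchanging the two problems gives a lower bound, and thus

$$
\tilde L_t^T\Delta_{t+1}\tilde L_t\;\preceq\;\Delta_t\;\preceq\;L_t^T\Delta_{t+1}L_t .
\tag{5}
$$

**Theorem 1 ([3, Theorem 1]).** *Let the weights be positive semidefinite as in Section 2, and let $t_m\in\mathbb Z_{1,N}$. Suppose that $P_{t_m}\in\mathbb S^{n_x}_+$ is replaced by*

$$
\tilde P_{t_m}=P_{t_m}\pm V_{t_m}C_{t_m}^\dagger V_{t_m}^T\in\mathbb S_+^{n_x},
$$

*where $V_{t_m}\in\mathbb R^{n_x\times k}$, $C_{t_m}\in\mathbb S^k_+$ and $\mathcal R(V_{t_m}^T)\subseteq\mathcal R(C_{t_m})$. The plus sign is an update and the minus sign a downdate. Then, for every $t\in\mathbb Z_{0,t_m-1}$ and with the same sign,*

$$
\tilde P_t=P_t\pm V_tC_t^\dagger V_t^T\in\mathbb S_+^{n_x}
$$

*for some $V_t\in\mathbb R^{n_x\times k}$ and $C_t\in\mathbb S^k_+$ with $\mathcal R(V_t^T)\subseteq\mathcal R(C_t)$.*

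*Proof.* Interchanging the two sequences turns a downdate into an update, so it suffices to consider an update. Then $\Delta_{t_m}$ is positive semidefinite with rank at most $k$. If $\Delta_{t+1}$ has these two properties, (5) gives

$$
0\preceq\Delta_t\preceq L_t^T\Delta_{t+1}L_t .
$$

Hence $\Delta_tx=0$ whenever $\Delta_{t+1}L_tx=0$, so $\operatorname{rank}\Delta_t\le\operatorname{rank}\Delta_{t+1}\le k$. By induction, every $\Delta_t$ is positive semidefinite with rank at most $k$. It can therefore be written $V_tV_t^T$ with $V_t\in\mathbb R^{n_x\times k}$, and $C_t=I_k$ meets the remaining requirements. ∎

**Remark 1.** The proof of Theorem 1 is now complete, and it does not depend on the rest of the paper. In words, an update cannot lower the optimal cost, and it cannot raise it for a state whose original optimal successor lies in $\ker\Delta_{t+1}$. The latter requirement amounts to at most $k$ linear equations.

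### 4.2 Computing the factors

The factors in Theorem 1 are not unique. An implementation needs a recursion for them, also at time indices where the working set changes. It is shown here that the recursions in [3] all follow from Lemma 1.

Fix $t$, and omit the time indices of $A_t$, $B_{w,t}$, $F_{t+1}$, $G_{t+1}$, $H_{t+1}$, $V_{t+1}$ and $C_{t+1}$. Suppose that $r\ge0$ inputs that were fixed at time $t$ are released in the modified problem. Denote them by $v$, and the corresponding columns of $B_t$ by $b$. The modified stage cost is a nonnegative quadratic form $\tilde\ell_t(x,w,v)$ with $\tilde\ell_t(x,w,0)=\ell_t(x,w)$, and the next state is $y=Ax+B_ww+bv$. Define $h$, $g$ and the symmetric matrix $g^0$ by

$$
\tilde\ell_t(x,w,v)+y^TP_{t+1}y=
\begin{bmatrix}x\\ w\\ v\end{bmatrix}^T
\begin{bmatrix}F&H&h\\ H^T&G&g\\ h^T&g^T&g^0\end{bmatrix}
\begin{bmatrix}x\\ w\\ v\end{bmatrix}.
$$

For $V\in\mathbb R^{n_x\times k}$ and $C\in\mathbb S_+^k$, put

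$$
S\triangleq\begin{bmatrix}h&A^TV\end{bmatrix},\qquad
E\triangleq\begin{bmatrix}g&B_w^TV\end{bmatrix},\qquad
D\triangleq\begin{bmatrix}g^0&b^TV\\ V^Tb&C\end{bmatrix}.
$$

When $r=0$, the blocks involving $b$, $h$, $g$ and $g^0$ are empty.

**Proposition 1 ([3, Sections 4.1–4.3]).** *In this setting, let $P_{t+1}\succeq0$ and $\tilde P_{t+1}=P_{t+1}-VC^\dagger V^T\succeq0$, with $\mathcal R(V^T)\subseteq\mathcal R(C)$. Then*

$$
V_t\triangleq S-HG^\dagger E,\qquad C_t\triangleq D-E^TG^\dagger E
\tag{6}
$$

*satisfy $C_t\in\mathbb S_+^{r+k}$, $\mathcal R(V_t^T)\subseteq\mathcal R(C_t)$ and $\tilde P_t=P_t-V_tC_t^\dagger V_t^T\succeq0$.*

*Proof.* Introduce $z\in\mathbb R^k$ and the quadratic form

$$
\begin{aligned}
\phi&\triangleq\tilde\ell_t(x,w,v)+y^TP_{t+1}y+2y^TVz+z^TCz\\
&=\tilde\ell_t(x,w,v)+y^T\tilde P_{t+1}y+(z+C^\dagger V^Ty)^TC\,(z+C^\dagger V^Ty),
\end{aligned}
$$

where the equality uses $CC^\dagger V^T=V^T$. By the second line, $\phi\ge0$. By the same line and (4) for the modified problem, the minimum of $\phi$ over $(w,v,z)$ is $x^T\tilde P_tx$.

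Now minimize over $w$ first. Let $\zeta=(v,z)$. By the first line, the matrix of $\phi$ in the variables $(x,\zeta,w)$ is

$$
\begin{bmatrix}F&S&H\\ S^T&D&E^T\\ H^T&E&G\end{bmatrix}\succeq0 .
\tag{7}
$$

Lemma 1, with $(x,\zeta)$ in the role of $x$, gives

$$
\min_w\phi=\begin{bmatrix}x\\ \zeta\end{bmatrix}^T\begin{bmatrix}P_t&V_t\\ V_t^T&C_t\end{bmatrix}\begin{bmatrix}x\\ \zeta\end{bmatrix}\ge0 .
$$

Applying Lemma 1 to this form, with $\zeta$ in the role of $w$, gives all the claims. ∎

The recursion (6) is equation (31) in [3], and for $r=0$ it is equation (19) there. Interchanging the two problems turns the downdate into an update and the released inputs into newly fixed ones. This gives equations (35) and (22) in [3].

**Remark 2.** Up to the order of the variables, (7) is the bordered matrix in [3]. The proof of Proposition 1 is thus a variational form of the derivation there, in which a change in the order of minimization replaces the quotient formula. The description of generalized Schur complements by minimization is classical, see [11].

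## 5 Extension to Mixed Modifications

In [3], constraints that are added and constraints that are removed in the same AS iteration are handled in separate passes. The comparison in Section 4.1 bounds their joint effect directly.

Let $\nu(X)$ be the number of negative eigenvalues of a symmetric matrix $X$, counted with multiplicity. At time $s$, let $r_s$ be the number of inputs that are free only in the modified problem, and $a_s$ the number that are free only in the original problem. The data $A_s$, $B_s$ and $Q_s\succeq0$ are the same in both problems.

**Theorem 2.** *Let the two recursions start from any $P_{t_m},\tilde P_{t_m}\in\mathbb S^{n_x}_+$, where $t_m\in\mathbb Z_{1,N}$. For every $t\in\mathbb Z_{0,t_m-1}$, the difference $\Delta_t=\tilde P_t-P_t$ satisfies*

$$
\nu(\Delta_t)\le\nu(\Delta_{t_m})+\sum_{s=t}^{t_m-1}r_s,\qquad
\nu(-\Delta_t)\le\nu(-\Delta_{t_m})+\sum_{s=t}^{t_m-1}a_s .
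$$

*Proof.* By symmetry and induction, it suffices to show that $\nu(\Delta_t)\le\nu(\Delta_{t+1})+r_t$. The optimal input $\tilde K_{t+1}x$ of the modified problem and the resulting next state $y$ are linear in $x$. Impose the following $r_t+\nu(\Delta_{t+1})$ homogeneous linear equations on $x$:

- the $r_t$ released components of this input vanish;
- $y$ is orthogonal to the eigenvectors of $\Delta_{t+1}$ with negative eigenvalues.

For every solution $x$, the input is feasible in the original problem, with the same stage cost and next state. Hence (4) gives $x^T\Delta_tx\ge y^T\Delta_{t+1}y\ge0$. The span of the eigenvectors of $\Delta_t$ with negative eigenvalues therefore contains no nonzero solution, so its dimension is at most the number of equations. ∎

**Remark 3.** Theorem 2 bounds the inertia of the modification, but does not compute its factors. These can be obtained from Proposition 1 by an update followed by a downdate, as in [3].

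## 6 Conclusions

For positive semidefinite weights and cost-to-go matrices, the low-rank modification theorem in [3] follows from the two-sided bound (5), which only expresses that each feedback is optimal for its own problem. The lower bound preserves the sign of an update, and the upper bound limits its rank. The explicit recursions in [3] follow by completing squares, and the same comparison of costs bounds the inertia of the modification under arbitrary changes of the set of fixed inputs. The algorithm in [3] and its complexity are unchanged.
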